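# A Pattern-Overlap Approach for Simultaneously Testing the Equality of All Large Rank-Based U-Statistic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** High dimensional tests for the equality of two rank-based correlation matrices work with one correlation measure, such as Kendall's tau, fixed in advance. We determine the cost of testing all such measures at once. The bivariate rank kernels of order $m$ form a space of dimension $m!$, but we prove that their U-statistics fluctuate no more than a family of dimension $m^2$. For $n$ independent observations from any distribution with continuous margins, the largest error over all kernels bounded by one is at most $10(m^3/n)^{1/2}+7(mt/n)^{1/2}$, with probability at least $1-e^{-t}$. For two $d$-dimensional populations with continuous margins, this gives a procedure that tests every entry of every such matrix with finite-sample family-wise error control. It needs neither sparsity nor nondegeneracy. Its family-wise separation rate is $\min[1,\{m(m^2+\log d)/n\}^{1/2}]$, and we prove that this rate is minimax optimal jointly in $n$, $d$ and $m$. For $k$-variate rank kernels the same results hold with $m^k$ in place of $m^2$. The upper bound rests on an inequality for the overlap of two occurrences of a random pattern in an arbitrary permutation.

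## 1. Introduction

Consider two independent samples $\boldsymbol X_1,\dots,\boldsymbol X_{n_1}$ and $\boldsymbol Y_1,\dots,\boldsymbol Y_{n_2}$, consisting of i.i.d. copies of $d$-dimensional random vectors $\boldsymbol X$ and $\boldsymbol Y$ with continuous margins. Put $n:=\min\{n_1,n_2\}$. A *rank kernel* of order $m$ is a symmetric function $\Phi$ of $m$ points in the plane that depends only on the ranks of their coordinates. Applying $\Phi$ to coordinates $i<j$ of $m$ observations and taking expectations gives the entries of two correlation matrices $\mathbf U_1(\Phi)$ and $\mathbf U_2(\Phi)$. Kendall's tau, Spearman's rho, the Bergsma–Dassios $\tau^*$ and Hoeffding's $D$ arise with $m=2,3,4,5$. We are interested in

$$\mathbf H_0(\Phi):\ \mathbf U_1(\Phi)=\mathbf U_2(\Phi), \tag{1.1}$$

where $d$ may be much larger than $n$.

For covariance matrices, Cai et al. (2013) introduce a sup-norm test that is rate optimal against sparse alternatives. Zhou et al. (2019) develop this approach for U-statistic based matrices. For one bounded, nondegenerate kernel of fixed order, they obtain an extreme value limit under sparsity and weak dependence conditions. They also show that the separation rate $\sqrt{\log d/n}$ is optimal for Kendall's tau. Later work treats general dependence through the bootstrap (Chen, 2018), kernels of growing order (Song et al., 2019), and degenerate kernels (Drton et al., 2020; Imai and Koike, 2025; Cai and Hu, 2026).

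These results leave the choice of $\Phi$ to the user. The scientific question is usually whether the dependence differs between the populations, and in what way. Any single kernel is blind to many differences, whereas (1.1) holds for all rank kernels exactly when all bivariate copulas agree. One would therefore like to test (1.1) for every $\Phi$ simultaneously, so that the kernel may be selected after the data are seen.

The obstacle is the size of this family. Rank kernels of order $m$ are arbitrary functions on the $m!$ permutations of $m$ objects. For kernels bounded by one, Hoeffding's inequality and a union bound give the separation $\{m(m!+\log d)/n\}^{1/2}$, which is informative only for $m=O(\log n/\log\log n)$. We show that the minimax separation for the simultaneous problem is

$$\min\left\{1,\ \sqrt{\frac{m\,(m^2+\log d)}{n}}\right\}. \tag{1.2}$$

Thus, when $m^2\le\log d$, searching over all kernels of order $m$ costs only a constant factor more than testing the hardest single one. For fixed $d$, all kernels of order $m$ can be estimated uniformly consistently if and only if $m=o(n^{1/3})$.

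The paper makes three contributions. First, we prove a deviation inequality with explicit constants for the supremum over all bounded rank-based U-statistics of a given order. It holds for every copula, including singular ones. A weaker bound, still polynomial in $m$, covers kernels built from other geometric comparisons. Secondly, we derive a multiple testing procedure that is valid for every $n$ and $d$, and for all orders simultaneously. Thirdly, we prove that (1.2) cannot be improved. The least favorable distributions carry markers that allow a constant fraction of $m$ observations to be located, from their ranks alone, on a grid of mesh of order $1/m$. Normalized ranks by themselves locate observations only to within $m^{-1/2}$.

### 1.1. More Related Works

Rank-based U-statistics are linear combinations of permutation pattern frequencies, whose limits determine the copula (Hoppen et al., 2013). For independent coordinates and fixed $m$, Janson et al. (2015) show that the limiting covariance matrix of these frequencies has rank $(m-1)^2$, and Even-Zohar (2020) describes the smaller fluctuations. This is the closest precedent we know for the dimension $m^2$ in (1.2). Also under independence, He and Kwan (2020) study when all patterns of growing length occur. Our inequality is nonasymptotic and uniform over copulas.

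Rémillard and Scaillet (2009) test the equality of two copulas in fixed dimension. Baringhaus and Grübel (2026) do so for bivariate copulas by combining pattern frequencies of all lengths, with an asymptotic bootstrap calibration. These tests make a single decision, while we make one for every kernel and every entry. Our optimality criterion is a version of the family-wise separation rate of Fromont et al. (2016). The theory of U-processes (Arcones and Giné, 1993) controls suprema through the entropy of the kernel class, which here is of order $m!$.

We borrow several standard devices. These are the ghost sample of Vapnik and Chervonenkis (1971), Dirichlet weights as in the Bayesian bootstrap (Rubin, 1981), and mixtures over the location of a signal (Baraud, 2002; Cai et al., 2013). The use of markers to recover positions comes from coding for deletion channels; see Haeupler and Shahrasbi (2017).

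### 1.2. Notation

We write $[N]=\{1,\dots,N\}$ and $(N)_m=N(N-1)\cdots(N-m+1)$. The positive and negative parts of $x$ are $x_+$ and $x_-$. For a function on a finite set, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual $\ell_1$ and $\ell_2$ norms. An integer $k\ge2$ is fixed throughout, and $k=2$ gives the matrix problem. Let $\mathcal I$ be the family of $k$-element subsets of $[d]$, and let $\boldsymbol X_I$ be the subvector indexed by $I$. Positive constants $c$ and $C$ may change from line to line and never depend on $n_1$, $n_2$, $d$ or $m$.

### 1.3. Paper Organization

Section 2 gives the procedure and the deviation inequality. Section 3 specializes to rank kernels and states the optimality results. Section 4 discusses limitations. Appendix A proves the deviation inequality, and Appendix B proves the lower bounds.

## 2. A General Procedure for Testing Families of U-Statistic Based Matrices

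A *type map* of order $m\ge 2$ is a measurable map $\Pi_m$ from $(\mathbb R^k)^m$ to a finite set. Let $\mathcal F_m$ be the class of all functions from that set to $[-1,1]$. For i.i.d. points $Z_1,\dots,Z_n\in\mathbb R^k$, let $p$ be the law of $\Pi_m(Z_1,\dots,Z_m)$. Let $\widehat p(\pi)$ be the fraction of the $(n)_m$ ordered tuples of distinct indices whose points have type $\pi$. The U-statistic of $\Phi\in\mathcal F_m$ and its mean are

$$\widehat u(\Phi)=\sum_\pi\Phi(\pi)\widehat p(\pi),\qquad u(\Phi)=\sum_\pi\Phi(\pi)p(\pi).$$

Consequently,

$$\sup_{\Phi\in\mathcal F_m}|\widehat u(\Phi)-u(\Phi)|=\|\widehat p-p\|_1. \tag{2.1}$$

Our main example is the *pattern*. Given $m$ points with no ties in any coordinate, sort them by the first coordinate and record their ranks in each other coordinate. There are $(m!)^{k-1}$ patterns. The functions of the pattern are precisely the $k$-variate rank kernels.

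We work under either of the following conditions. Each defines a complexity $\Lambda_m$.

> **(R)** The margins are continuous and $\Pi_m$ is the pattern. Set $\Lambda_m:=m^{k+1}$.

> **(G)** There is $D_m\ge4$ such that, for every $J\subset[m]$ and every fixed value of the arguments outside $J$, the map $\Pi_m$ takes at most $D_m^{|J|}$ values. Set $\Lambda_m:=m^2D_m$.

### 2.1. A General Testing Procedure

We add the subscripts $(1,I)$ and $(2,I)$ to the quantities above when they refer to $\boldsymbol X_I$ and $\boldsymbol Y_I$. The hypotheses are

$$\mathbf H_0(I,\Phi):\ u_{1,I}(\Phi)=u_{2,I}(\Phi),\qquad I\in\mathcal I,\quad \Phi\in\mathcal F_m,\quad 2\le m\le n.$$

For $0<\alpha<1$, define

$$t_m:=\log\frac{2|\mathcal I|\,m(m-1)}{\alpha},\qquad b_m:=\sum_{a=1}^2\left(10\sqrt{\frac{\Lambda_m}{n_a}}+7\sqrt{\frac{m\,t_m}{n_a}}\right).$$

For $\Phi\in\mathcal F_m$, the procedure rejects $\mathbf H_0(I,\Phi)$ when

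$$|\widehat u_{1,I}(\Phi)-\widehat u_{2,I}(\Phi)|>b_m. \tag{2.2}$$

Some hypothesis of order $m$ is rejected exactly when the statistic

$$M_{n,m}:=\max_{I\in\mathcal I}\|\widehat p_{1,I}-\widehat p_{2,I}\|_1,$$

computed with $\Pi_m$, exceeds $b_m$. The associated global test is

$$\mathrm T_\alpha:=\mathbb 1\{M_{n,m}>b_m\text{ for some }2\le m\le n\}.$$

### 2.2. Theoretical Properties

Our main theorem bounds (2.1) without reference to the number of types.

**Theorem 2.1.** Assume (R) or (G). For all $2\le m\le n$ and $t>0$, with probability at least $1-e^{-t}$,

$$\sup_{\Phi\in\mathcal F_m}|\widehat u(\Phi)-u(\Phi)|\le10\sqrt{\frac{\Lambda_m}{n}}+7\sqrt{\frac{mt}{n}}. \tag{2.3}$$

***Proof.*** We outline the three steps here. Appendix A gives the details.

**Step (i) (Sketch).** In a fixed configuration of $N$ points, choose $m$ points at random. Then choose another $m$ points at random, subject to having the same type. We show that the factorial moments of the overlap are at most those of a Poisson variable with mean $4\Lambda_m/(N-m+1)$.

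**Step (ii) (Sketch).** Weight a configuration of $2n$ points by the squared positive and negative parts of a random unit vector in $\mathbb R^n$. Step (i) bounds the mean distance between the weighted and unweighted type frequencies. This distance is an $O(\sqrt m)$-Lipschitz function of the unit vector, so it concentrates at the scale $\sqrt{m/n}$.

**Step (iii) (Sketch).** Averaging over the magnitudes of the coordinates leaves a multiple of the type frequencies of a random half of the configuration. Symmetrization completes the proof. □

**Remark 2.2.** Take (R) with $k=2$. Hoeffding's (1963) inequality, applied to the $2^{m!}$ sign-valued kernels, gives the order $\{m(m!+t)/n\}^{1/2}$. One can instead round the data to a $q\times q$ quantile grid. This gives an expected error of order $m^2/q+\sqrt{mq^2/n}$, which is at best $(m^5/n)^{1/4}$. For the fluctuation about the mean, the bounded difference inequality gives $m\sqrt{t/n}$. None of these has the order in (2.3).

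**Theorem 2.3.** (Size and Power) Assume (R) or (G) for each order $2\le m\le n$ and both populations. With probability at least $1-\alpha$, the procedure (2.2) rejects no true hypothesis, and it rejects every $\mathbf H_0(I,\Phi)$ with $\Phi\in\mathcal F_m$ and

$$|u_{1,I}(\Phi)-u_{2,I}(\Phi)|>2b_m.$$

***Proof.*** Apply Theorem 2.1 with $t=t_m$ to both samples, every $I$ and every $m$. The failure probabilities sum to at most $\alpha\sum_{m\ge2}\{m(m-1)\}^{-1}=\alpha$. Outside these events, every estimated difference of order $m$ is within $b_m$ of its mean. □

**Remark 2.4.** Condition (G) covers many geometric kernels. Fix finitely many polynomials in $b$ points of $\mathbb R^k$, and let $\Pi_m$ record their signs on all $b$-tuples of the $m$ points. For fixed $k$ and bounded degree, $s$ polynomials on $\mathbb R^k$ realize $O(s^k)$ sign vectors in $\{-1,0,1\}^s$ (Pollack and Roy, 1993). Insert the points indexed by $J$ one at a time. Each insertion adds $O(m^{b-1})$ signs, so (G) holds with $D_m=O(m^{k(b-1)})$. Examples are ranks with ties ($b=2$), comparisons of distances from a common point ($b=3$), and orientations of simplices ($b=k+1$).

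## 3. Applications to Testing All Rank-Based Correlation Matrices

In this section we assume (R). Since $|\mathcal I|\le d^k$, we have

$$b_m\le C\,r_{n,d,m},\qquad r_{n,d,m}:=\sqrt{\frac{m(m^k+\log d)}{n}}, \tag{3.1}$$

where $C$ depends only on $k$ and $\alpha$.

### 3.1. Optimality under Fully Nonparametric Models

Call a multiple testing procedure *$\varepsilon$-accurate at order $m$* if the following holds for every pair of distributions with continuous margins. With probability at least $1-\alpha$, among the hypotheses $\mathbf H_0(I,\Phi)$ with $\Phi\in\mathcal F_m$, it rejects none that is true and rejects all those with $|u_{1,I}(\Phi)-u_{2,I}(\Phi)|\ge\varepsilon$.

Let $\varepsilon^*$ be the infimum of the $\varepsilon$ for which an $\varepsilon$-accurate procedure exists. The procedures may be randomized and need not be based on ranks.

**Theorem 3.1.** (Minimax Family-Wise Separation) Let $0<\alpha\le1/4$. There are $c,C>0$, depending only on $k$ and $\alpha$, such that for all $d\ge k$ and $2\le m\le n$,

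$$c\min\{1,r_{n,d,m}\}\le\varepsilon^*\le C\min\{1,r_{n,d,m}\}.$$

The procedure (2.2) attains the upper bound for all these $m$ simultaneously.

The upper bound follows from Theorem 2.3 and (3.1), because no difference exceeds $2$. The lower bound is proved in Appendix B.

**Remark 3.2.** Estimates of all the differences with uniform error at most $\varepsilon/3$ can be thresholded to give an $\varepsilon$-accurate procedure. Hence Theorem 3.1 also shows that U-statistics are minimax rate optimal as simultaneous estimators. In particular, the law of the $k$-variate pattern of order $m$ can be estimated consistently in total variation, uniformly over copulas, if and only if $m^{k+1}/n\to0$.

The next result shows that the term involving $\log d$ is needed even for one kernel and one decision.

**Theorem 3.3.** Let $\alpha,\beta>0$ with $\alpha+\beta<1$. There is $c>0$, depending only on $k,\alpha,\beta$, with the following property. For all $d\ge k$ and $2\le m\le n$, there is $\Phi\in\mathcal F_m$ such that every test with level $\alpha$ under $\boldsymbol X\overset{d}{=}\boldsymbol Y$ has power at most $1-\beta$ at some pair of distributions with continuous margins satisfying

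$$\max_{I\in\mathcal I}|u_{1,I}(\Phi)-u_{2,I}(\Phi)|\ge c\min\left\{1,\sqrt{m\log d/n}\right\}.$$

Therefore the test $\mathbb 1\{M_{n,m}>b_m\}$ is also rate optimal as a global test whenever $m^k=O(\log d)$. For $k=m=2$, this is the rate that Zhou et al. (2019) obtain for Kendall's tau.

### 3.2. Comparison with Arbitrary Rank Tests

Every rank test on $m$ observations defines a rank kernel of order $m$. The single test $\mathrm T_\alpha$ can therefore be compared with all rank tests.

**Corollary 3.4.** The test $\mathrm T_\alpha$ has level $\alpha$ when $\boldsymbol X_I$ and $\boldsymbol Y_I$ have the same copula for every $I\in\mathcal I$. Suppose instead that, for some $I$ and $m\ge2$, a test based on the ranks of $m$ observations decides whether they come from $\boldsymbol X_I$ or $\boldsymbol Y_I$, with error probabilities summing to at most $1-\eta<1$. That test may depend on $I$ and on both copulas. Then $\mathbb P(\mathrm T_\alpha=1)\ge1-\alpha$ provided that

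$$n\ge C\,m(m^k+\log d)/\eta^2,$$

where $C$ depends only on $k$ and $\alpha$.

***Proof.*** Equal copulas have equal pattern laws, so the level follows from Theorem 2.3. For the power, average the given test over all orderings of its observations, and call the result $\psi$. Then $\Phi=2\psi-1$ belongs to $\mathcal F_m$ and $|u_{1,I}(\Phi)-u_{2,I}(\Phi)|\ge2\eta$. This exceeds $2b_m$ by (3.1), and Theorem 2.3 applies. □

The empirical copula is a function of the pattern and is consistent. Any two distinct copulas therefore satisfy the second hypothesis of the corollary for some $m$ and $\eta$.

## 4. Summary and Discussion

For populations with continuous margins, we have determined the minimax rate for simultaneously comparing all rank-based U-statistic matrices with kernels bounded by one. The $m!$-dimensional family of bivariate kernels contributes only $m^2$ to the complexity, and this is added to the usual $\log d$.

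Several questions remain open. The threshold $b_m$ is conservative, and we do not obtain a limiting distribution for $M_{n,m}$. For one prespecified kernel satisfying the conditions of Zhou et al. (2019), their studentized test has asymptotically exact size, which ours does not. When $\log d=o(m^k)$, our optimality result concerns the multiple testing problem, and we have not determined the best rate for a single global decision. We make no optimality claim under (G). Finally, a chosen U-statistic can be approximated by random subsampling, but we give no algorithm for the supremum $M_{n,m}$ whose cost is polynomial in $m$.

## Appendix A. The Proof of the Main Theorem

We drop the subscript from $\Pi_m$ and $\Lambda_m$.

**Step (i).** We first prove the overlap inequality.

**Lemma A.1.** Fix $N\ge m$ points of $\mathbb R^k$, with no ties in any coordinate in case (R). Let $T$ be a uniformly chosen ordered $m$-tuple of distinct indices. Given $T$, let $T'$ be uniform among the tuples of the same type. Let $O$ be the number of indices that occur in both. Then, for every $r\ge1$,

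$$\mathbb E\binom Or\le\frac{\lambda^r}{r!},\qquad\lambda:=\frac{4\Lambda}{N-m+1}.$$

***Proof.*** We may assume $r\le m$. Write $\Pi$ for the type of $T$. Given $\Pi$, the tuples $T$ and $T'$ are i.i.d., so

$$\mathbb E\binom Or=\sum_{R\subset[N],\,|R|=r}\mathbb E\big[\mathbb P(R\subset T\mid\Pi)^2\big]. \tag{A.1}$$

We use the following identity. Suppose that $T$ is uniform on a finite set $\Omega$, and that two functions $V$ and $W$ of $T$ together determine $T$. Then

$$\mathbb E\sum_v\mathbb P(V=v\mid W)^2=\frac{\text{number of values of }W}{|\Omega|}. \tag{A.2}$$

Indeed, $V$ is injective on each level set of $W$, so the sum is the reciprocal of the size of that level set.

*Case (R).* Number the $N$ points in increasing order of their first coordinate. Since the pattern is symmetric, we may regard $T$ as a uniform $m$-element set $\{T_1<\dots<T_m\}$. For $J\subset[m]$ with $|J|=r$, put $T_J=\{T_j:j\in J\}$ and

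$$w_J(R):=\mathbb P(T_J=R\mid\Pi,T_{J^c}).$$

Then $\mathbb P(R\subset T\mid\Pi)=\mathbb E[\sum_Jw_J(R)\mid\Pi]$.

We claim that, for fixed $T$ and $R$, at most $4^r$ sets $J$ have $w_J(R)>0$. Write $R=\{R_1<\dots<R_r\}$ and $J=\{j_1<\dots<j_r\}$. If $w_J(R)>0$, then $R$ is disjoint from $T_{J^c}$, and $R_i$ is the $j_i$-th smallest element of $T_{J^c}\cup R$. Hence

$$j_i=i+|\{y\in T:y<R_i\}|-e_i,\qquad e_i:=|\{y\in T_J:y<R_i\}|.$$

Thus $J$ is determined by the integers $0\le e_1\le\dots\le e_r\le r$. There are $\binom{2r}{r}\le4^r$ such sequences, which proves the claim.

By (A.1), Jensen's inequality and the Cauchy–Schwarz inequality,

$$\mathbb E\binom Or\le\sum_R\mathbb E\Big(\sum_Jw_J(R)\Big)^2\le4^r\sum_J\mathbb E\sum_Rw_J(R)^2.$$

Fix $J$ and the set $T_{J^c}$. The relative order of the points of $T_{J^c}$ is then known in every coordinate. The pattern is therefore determined by the ranks, in coordinates $2,\dots,k$, of the $r$ points at the positions $J$. It follows that $(\Pi,T_{J^c})$ takes at most $\binom N{m-r}m^{r(k-1)}$ values. By (A.2),

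$$\mathbb E\binom Or\le4^r\binom mr\,m^{r(k-1)}\frac{\binom N{m-r}}{\binom Nm}\le4^r\,\frac{m^r}{r!}\,m^{r(k-1)}\Big(\frac m{N-m+1}\Big)^r=\frac{\lambda^r}{r!}.$$

*Case (G).* Keep $T$ ordered. In (A.1), sum over ordered $r$-tuples $R$ and divide by $r!$. The event $R\subset T$ is the disjoint union of the events $T_J=R$ over the $(m)_r$ ordered tuples $J$ of distinct positions. The Cauchy–Schwarz and Jensen inequalities give

$$r!\,\mathbb E\binom Or\le(m)_r\sum_J\mathbb E\sum_R\mathbb P(T_J=R\mid\Pi,T_{J^c})^2.$$

The pair $(\Pi,T_{J^c})$ takes at most $(N)_{m-r}D_m^r$ values. By (A.2), the right side is at most

$$m^{2r}D_m^r\frac{(N)_{m-r}}{(N)_m}\le\Big(\frac{m^2D_m}{N-m+1}\Big)^r\le\lambda^r.\qquad\square$$

**Step (ii).** Put $x:=\Lambda/n$. If $x>1/25$, the right side of (2.3) exceeds $2$ and there is nothing to prove. So assume $x\le1/25$. Under both conditions $\Lambda\ge4m(m-1)$, and hence $n\ge100m\ge200$.

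Let $Z_{n+1},\dots,Z_{2n}$ be an independent copy of the sample. Throughout this step we condition on $Z_1,\dots,Z_{2n}$, which almost surely have no ties under (R). For $A\subset[2n]$, let $\widehat p_A$ denote the type frequencies of the points indexed by $A$. Put $\bar p:=\widehat p_{[2n]}$.

Let $\theta$ be uniform on the unit sphere of $\mathbb R^n$, independently of the data. Define a probability measure on $[2n]$ by

$$\mu_\theta(i)=(\theta_i)_+^2,\qquad\mu_\theta(n+i)=(\theta_i)_-^2,\qquad i\in[n].$$

Its support $A(\theta)$ almost surely contains exactly one index from each pair $\{i,n+i\}$. Set

$$f_\theta(\pi):=\sum_{T\text{ of type }\pi}\ \prod_{i\in T}\mu_\theta(i),$$

where $T$ ranges over the ordered $m$-tuples of distinct indices in $[2n]$.

The signs of the coordinates of $\theta$ are independent, symmetric, and independent of the magnitudes. For nonnegative integers $\nu_i$ with sum $\nu$,

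$$\mathbb E\prod_i\theta_i^{2\nu_i}=\frac{\prod_i(2\nu_i-1)!!}{n(n+2)\cdots(n+2\nu-2)}. \tag{A.3}$$

Both facts follow by writing a standard Gaussian vector as its length times $\theta$. In particular,

$$\mathbb E[f_\theta\mid A(\theta)]=\gamma\,\widehat p_{A(\theta)},\qquad\gamma:=\prod_{j=0}^{m-1}\frac{n-j}{n+2j}. \tag{A.4}$$

Here $1-\gamma\le3m(m-1)/(2n)\le3x/8$. Thus $\gamma\ge0.98$ and $1-\gamma^2\le x$. We now study

$$F(\theta):=\|\gamma^{-1}f_\theta-\bar p\|_1.$$

*The mean of $F$.* Suppose that $T$ and $T'$ share $r$ indices. If together they contain a pair $\{i,n+i\}$, the product of their weights is zero. Otherwise, $2m-r$ signs are prescribed, and (A.3) gives

$$\mathbb E\prod_{i\in T}\mu_\theta(i)\prod_{i\in T'}\mu_\theta(i)\le2^{-(2m-r)}\,3^r\,n^{-2m}=6^r(2n)^{-2m}.$$

In Lemma A.1 with $N=2n$, each pair of tuples of type $\pi$ has probability $1/\{(2n)_m^2\,\bar p(\pi)\}$. Summing over the types with $\bar p(\pi)>0$, we obtain

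$$\mathbb E\sum_\pi\frac{f_\theta(\pi)^2}{\bar p(\pi)}\le\mathbb E\,6^O=\sum_{r\ge0}5^r\,\mathbb E\binom Or\le e^{5\lambda}.$$

Since $m\le n/100$, we have $5\lambda\le11x\le0.44$, and so $e^{5\lambda}\le1+15x$. Moreover, $f_\theta$ vanishes wherever $\bar p$ does, and $\mathbb E\sum_\pi f_\theta(\pi)=\gamma$. By the Cauchy–Schwarz inequality,

$$\gamma^2(\mathbb EF)^2\le\mathbb E\sum_\pi\frac{\{f_\theta(\pi)-\gamma\bar p(\pi)\}^2}{\bar p(\pi)}\le e^{5\lambda}-\gamma^2\le16x.$$

Therefore $\mathbb EF\le5\sqrt x$.

*The concentration of $F$.* For probability measures $\mu$ and $\mu'$ on $[2n]$, put $\rho=\sum_i\sqrt{\mu(i)\mu'(i)}$. The usual comparison with the Hellinger distance gives

$$\|\mu^{\otimes m}-\mu'^{\otimes m}\|_1\le2\sqrt{2(1-\rho^m)}\le2\sqrt{2m(1-\rho)}=2\sqrt m\,\big\|\sqrt\mu-\sqrt{\mu'}\big\|_2.$$

Also $(y_+-z_+)^2+(y_--z_-)^2\le(y-z)^2$ for real $y,z$. The values $f_\theta(\pi)$ are the $\mu_\theta^{\otimes m}$-probabilities of disjoint sets, so

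$$\|f_\theta-f_{\theta'}\|_1\le2\sqrt m\,\|\theta-\theta'\|_2.$$

Thus $F$ is $(2\sqrt m/\gamma)$-Lipschitz.

An $\ell$-Lipschitz function $F$ on the unit sphere of $\mathbb R^n$, $n\ge3$, satisfies

$$\log\mathbb Ee^{s(F-\mathbb EF)}\le \frac{s^2\ell^2}{2(n-2)}$$

(Ledoux, 2001, Section 2.3). In our case the right side is at most $3s^2m/n$. By (A.4), $\|\widehat p_{A(\theta)}-\bar p\|_1\le\mathbb E[F\mid A(\theta)]$. Jensen's inequality now gives, for $s\ge0$,

$$\mathbb E\exp\big(s\|\widehat p_{A(\theta)}-\bar p\|_1\big)\le\exp\big(5s\sqrt x+3s^2m/n\big). \tag{A.5}$$

**Step (iii).** The bound (A.5) does not depend on the configuration, so it also holds unconditionally. By exchangeability, $\|\widehat p_A-\bar p\|_1$ has the same law for every fixed $A$ of size $n$. Hence (A.5) holds with $A(\theta)$ replaced by $[n]$ or by its complement.

Since $p=\mathbb E[\widehat p_{[2n]\setminus[n]}\mid Z_1,\dots,Z_n]$, the Jensen, triangle and Cauchy–Schwarz inequalities yield

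$$\mathbb Ee^{s\|\widehat p-p\|_1}\le\mathbb Ee^{s\|\widehat p_{[n]}-\widehat p_{[2n]\setminus[n]}\|_1}\le\mathbb Ee^{2s\|\widehat p_{[n]}-\bar p\|_1}\le\exp\big(10s\sqrt x+12s^2m/n\big).$$

By Markov's inequality,

$$\mathbb P\big(\|\widehat p-p\|_1>10\sqrt x+y\big)\le\exp\{-ny^2/(48m)\}.$$

Taking $y=7\sqrt{mt/n}$ and using (2.1) proves Theorem 2.1. □

## Appendix B. The Proofs of the Lower Bounds

Write $p(P)$ for the law of the pattern of $m$ independent points with law $P$.

### B.1. The Least Favorable Distributions

**Lemma B.1.** There is $c_0\in(0,1)$, depending only on $k$, such that the following holds for every $m\ge2$. There are a law $P_0$ on $\mathbb R^k$ with continuous margins and functions $h_1,\dots,h_L$ satisfying

$$|h_\ell|\le1,\qquad\int h_\ell\,dP_0=0,\qquad\log(2L)\ge c_0m^k.$$

For $0<a\le c_0/\sqrt m$, put $P_\ell:=(1+ah_\ell)P_0$ and $\Delta_\ell:=p(P_\ell)-p(P_0)$. Then $\|\Delta_\ell\|_1\ge c_0a\sqrt m$ for every $\ell$, and

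$$\|\Delta_\ell-\xi\Delta_{\ell'}\|_1\ge c_0a\sqrt m\qquad\text{for all }\ell\ne\ell'\text{ and }\xi\in\mathbb R. \tag{B.1}$$

***Proof.*** Constants in this proof depend only on $k$. Let $m_0$ be a large constant.

For $m<m_0$, take $P_0$ uniform on $[0,1]^k$, $L=1$ and $h_1(z)=(2z_1-1)(2z_2-1)$. Kendall's tau of the first two coordinates is $2a/9$ under $P_1$ and $0$ under $P_0$. The sample Kendall's tau of $m$ points belongs to $\mathcal F_m$, so $\|\Delta_1\|_1\ge2a/9$. This suffices when $c_0$ is small. From now on, let $m\ge m_0$.

**Step (i): construction.** Put $K=(2m)^k$ and $q=\lceil m^{1/3}\rceil$. Cut $(0,1)$ into $4m+1$ consecutive intervals of equal length,

$$E_0,\ B_1,\ E_1,\ \dots,\ B_{2m},\ E_{2m}.$$

For $y\in[2m]^k$, the *cell* $y$ is $B_{y_1}\times\dots\times B_{y_k}$. For $s=0,\dots,q-1$, let

$$H_s=\big(2+s/q,\ 2+(s+1/2)/q\big).$$

A point from $P_0$ is of one of three kinds, each with probability $1/3$.

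- A *signal* is uniform on the union of the $K$ cells.
- A *marker* has a label $(j,l)$, uniform on $[k]\times\{0,\dots,2m\}$. Its $j$-th coordinate is uniform on $E_l$. Its other coordinates are independent and uniform on $H_{l\bmod q}$.
- A *spacer* is uniform on the set of $z\in[0,8]^k$ for which exactly one of $z_1,z_2$ exceeds $4$.

Spacers have uniform margins on $[0,8]$. Each marginal distribution function $G_j$ of $P_0$ is therefore continuous and has slope at least $1/24$ on $[0,8]$.

**Step (ii): decoding the pattern.** Draw $Z_1,\dots,Z_m$ independently from $P_0$. Call a label *occupied* if some marker has it. Let $\mathcal E$ be the event that both of the following hold for every $j\in[k]$:

(a) the $j$-th empirical marginal distribution function is at sup-distance less than $1/(96q)$ from $G_j$;

(b) among any $q-1$ consecutive values of $l$, some label $(j,l)$ is occupied.

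By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) and a union bound,

$$\mathbb P(\mathcal E^c)\le2k\exp\Big\{-\frac{2m}{(96q)^2}\Big\}+k(2m+1)\exp\Big\{-\frac{m(q-1)}{3k(2m+1)}\Big\}\le e^{-cm^{1/3}}. \tag{B.2}$$

Divide the support of $P_0$ into classes: the signals, the spacers, and the markers with a given value of $(j,\,l\bmod q)$. Distinct classes are at sup-distance at least $1/(2q)$. Their images under $(G_1,\dots,G_k)$ are at sup-distance at least $1/(48q)$. On $\mathcal E$, condition (a) then shows that the rank vector of each point determines its class.

Next, read the markers belonging to coordinate $j$ in increasing order of that coordinate. By (b), the first value of $l$ and all successive increments lie in $\{0,\dots,q-1\}$. Their residues modulo $q$ are known. Hence, on $\mathcal E$, the pattern determines the full label of every marker.

Call a cell $y$ *visible* if the $2k$ labels $(j,y_j-1)$ and $(j,y_j)$, $j\in[k]$, are all occupied. A signal lies in a visible cell $y$ exactly when, for every $j$, its $j$-th coordinate lies between those of markers labelled $(j,y_j-1)$ and $(j,y_j)$. On $\mathcal E$, the pattern therefore determines the number of signals, the set of visible cells, and the number of signals in each visible cell.

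**Step (iii): the information in the pattern.** Let $v\in[-1,1]^K$ satisfy

$$\sum_yv_y=0,\qquad K^{-1}\sum_yv_y^2\ge1/4. \tag{B.3}$$

Let $h_v$ equal $v_y$ on cell $y$ and zero outside the cells. Put $S=\sum_{i=1}^mh_v(Z_i)$ and $V=\mathbb E[S\mid\Pi]$, where $\Pi$ is the pattern of the sample. We claim that

$$\mathbb E|V|\ge c_1\sqrt m \tag{B.4}$$

for a constant $c_1>0$.

Write $y(i)$ for the cell of a signal $Z_i$, and define

$$\bar v:=K^{-1}\sum_{y\text{ visible}}v_y,\qquad W:=\sum_{i:\,Z_i\text{ is a signal}}\big(v_{y(i)}\mathbb 1\{y(i)\text{ is visible}\}-\bar v\big).$$

Condition on the kinds of all points and on the markers. The cells $y(i)$ are then i.i.d. uniform, and the summands of both $W$ and $S$ are centered. It follows that $\mathbb EW^2\le m$ and

$$\mathbb E[WS]=\frac m{3K}\sum_yv_y^2\ \mathbb P(y\text{ is visible in a sample of size }m-1).$$

The last probability is bounded below by a positive constant. To see this, take $2k$ disjoint groups of $\lfloor(m-1)/(2k)\rfloor$ points, and assign one of the required labels to each group. A point has a given label with probability $1/\{3k(2m+1)\}$. Each group thus contains its label with probability at least $c$, independently of the other groups. Hence $\mathbb E[WS]\ge cm$.

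By Step (ii), there is a function $W'$ of the pattern with $|W'|\le2m$ and $W'=W$ on $\mathcal E$. We also have $|W|\le2m$ and $|S|\le m$. By (B.2), for $m_0$ large,

$$\mathbb E[W'V]=\mathbb E[W'S]\ge cm,\qquad\mathbb E(W')^2\le2m.$$

The Cauchy–Schwarz inequality gives $\mathbb EV^2\ge cm$. Also $\mathbb EV^4\le\mathbb ES^4\le3m^2$. Hölder's inequality, in the form $\mathbb E|V|\ge(\mathbb EV^2)^{3/2}/(\mathbb EV^4)^{1/2}$, proves (B.4).

**Step (iv): packing.** Consider the vectors $\sigma=(\tau,-\tau)$ with $\tau\in\{-1,1\}^{K/2}$. For a fixed $\sigma$, Hoeffding's inequality shows that at most a fraction $2e^{-K/16}$ of these vectors $\sigma'$ have $|\langle\sigma,\sigma'\rangle|>K/2$. Greedy selection gives $\sigma_1,\dots,\sigma_L$ with $2L\ge e^{K/16}$ and $|\langle\sigma_\ell,\sigma_{\ell'}\rangle|\le K/2$ for $\ell\ne\ell'$. Set $h_\ell:=h_{\sigma_\ell}$.

For $\ell\ne\ell'$ and $\xi\in\mathbb R$, the vector $v=(\sigma_\ell-\xi\sigma_{\ell'})/(1+|\xi|)$ satisfies (B.3), because

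$$K^{-1}\|v\|_2^2\ge\frac{1+\xi^2-|\xi|}{(1+|\xi|)^2}\ge\frac14.$$

The likelihood ratio of $m$ points from $P_\ell$ with respect to $P_0$ is

$$\prod_{i=1}^m\{1+ah_\ell(Z_i)\}=1+a\sum_{i=1}^mh_\ell(Z_i)+\zeta_\ell.$$

The terms in the expansion of the product are orthogonal. For $ma^2\le1$, this gives

$$\mathbb E\zeta_\ell^2\le e^{ma^2}-1-ma^2\le(ma^2)^2.$$

Conditioning on the pattern and using (B.4), we obtain

$$\|\Delta_\ell-\xi\Delta_{\ell'}\|_1\ge(1+|\xi|)\big(c_1a\sqrt m-ma^2\big).$$

This proves (B.1) when $c_0\le c_1/2$. Since $L\ge2$, the bound on $\|\Delta_\ell\|_1$ is the case $\xi=0$. □

### B.2. Proof of the Lower Bound in Theorem 3.1

By symmetry, assume $n_2=n$. Form $\Gamma=\lfloor d/k\rfloor\ge d/(2k)$ disjoint groups $I_1,\dots,I_\Gamma$ of $k$ coordinates. Let $Q_0$ be the law of the two samples when, in both populations, the groups are independent with law $P_0$. Any remaining coordinates are independent and uniform. Let $Q_{g,\ell}$ be the same, except that $\boldsymbol Y_{I_g}$ has law $P_\ell$. Choose

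$$a^2=\min\Big\{\frac{c_0^2}m,\ \frac{\log(2L\Gamma)}n\Big\},\qquad\varepsilon=c_0a\sqrt m.$$

Since $\log(2L\Gamma)\ge c(m^k+\log d)$, we have $\varepsilon\ge c\min\{1,r_{n,d,m}\}$.

For any two of these $L\Gamma+1$ laws, some hypothesis of order $m$ is true under one and is violated by at least $\varepsilon$ under the other. For $Q_{g,\ell}$ and $Q_{g,\ell'}$, this follows from (B.1) and the duality formula

$$\inf_{\xi\in\mathbb R}\|\Delta_\ell-\xi\Delta_{\ell'}\|_1=\max\big\{\langle\Phi,\Delta_\ell\rangle:\ \Phi\in\mathcal F_m,\ \langle\Phi,\Delta_{\ell'}\rangle=0\big\}.$$

For $Q_{g,\ell}$ and a law that leaves group $g$ unchanged, take $I=I_g$ and $\Phi=\operatorname{sign}\Delta_\ell$.

Fix one such hypothesis for each pair of laws, and suppose that an $\varepsilon$-accurate procedure exists. Let $\mathcal A_0$ and $\mathcal A_{g,\ell}$ be the events that its decisions on these finitely many hypotheses meet the accuracy requirement for $Q_0$ and $Q_{g,\ell}$, respectively. These events are disjoint, and each has probability at least $1-\alpha$ under its own law. Moreover,

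$$\mathbb E_{Q_0}\Big(\frac{dQ_{g,\ell}}{dQ_0}\Big)^2\le(1+a^2)^n\le2L\Gamma.$$

The Cauchy–Schwarz inequality gives $(1-\alpha)^2\le2L\Gamma\,Q_0(\mathcal A_{g,\ell})$. Summing over $(g,\ell)$, we find

$$(1-\alpha)^2\le2\{1-Q_0(\mathcal A_0)\}\le2\alpha.$$

This is false for $\alpha\le1/4$. Hence $\varepsilon^*\ge\varepsilon$. □

### B.3. Proof of Theorem 3.3

Use the laws $Q_0$ and $Q_{g,1}$ of Appendix B.2, now with

$$a^2=\min\{c_0^2/m,\ \kappa\log d/n\},$$

where $\kappa\in(0,1)$ is chosen below. Take $\Phi=\operatorname{sign}\Delta_1$. Under $Q_{g,1}$,

$$|u_{1,I_g}(\Phi)-u_{2,I_g}(\Phi)|=\|\Delta_1\|_1\ge c_0a\sqrt m,$$

which has the required order.

Let $\bar Q=\Gamma^{-1}\sum_gQ_{g,1}$. The likelihood ratios $dQ_{g,1}/dQ_0$ are independent under $Q_0$, so

$$\chi^2(\bar Q\,\|\,Q_0)\le\frac{(1+a^2)^n-1}\Gamma\le\frac{d^\kappa-1}\Gamma\le\frac{\kappa d}\Gamma\le2k\kappa.$$

The average power of a level $\alpha$ test over the laws $Q_{g,1}$ is therefore at most $\alpha+\sqrt{2k\kappa}$. Taking $\kappa=(1-\alpha-\beta)^2/(2k)$ completes the proof. □
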